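\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hC}{\widehat{\mathcal{C}}^p}
\newcommand{\hd}{\hat{d}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hbX}{\widehat{\mathbf{X}}}
\newcommand{\hbY}{\widehat{\mathbf{Y}}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\hbbY}{\widehat{\mathbb{Y}}}

\title[A short proof of universality for non-geometric signatures]{A short proof of universal approximation with signatures of non-geometric rough paths}
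\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  Ceylan, Kwossek and Pr{\"o}mel proved that, once a possibly non-geometric rough path is extended by time and by its bracket, linear functionals of its signature are dense in the continuous functions on any compact set. We give a short proof of this theorem. Products of signature coordinates are linearized all at once, by multiplying two second-order expansions and telescoping. The Stone--Weierstrass theorem is then applied only to time moments of the first two levels. The argument needs no rough integration, no It{\^o}--Stratonovich conversion and no continuity of the signature map. For the last reason, it also covers sets that are compact merely in the uniform topology.
\end{abstract}

\maketitle

\noindent \textbf{Key words:} signature; non-geometric rough path; rough path bracket; universal approximation; Yor's formula.

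\noindent \textbf{MSC 2020 Classification:} Primary: 60L10; Secondary: 60L20; 41A65.

\section{Introduction}

A common way to learn a function of a data stream is to regress it linearly on the iterated integrals of the stream, that is, on its \emph{signature}. The justification is a universal approximation theorem: on a compact set of time-extended weakly geometric rough paths, every continuous function is a uniform limit of such linear expressions; see, e.g., \cite{LLN13,CPSF25}. Behind this result is the classical integration by parts formula, which turns a product of two iterated integrals into a sum of iterated integrals.

Gains from trading, however, are It{\^o} integrals, and so applications such as hedging call for It{\^o} signatures; see, e.g., \cite{GWZ26}. Integration by parts then produces an additional bracket term, and the underlying rough path is no longer weakly geometric. Benth, Harang and Straum~\cite[Theorem~3.3]{BHS24} deal with this by allowing polynomials of the signature. Ceylan, Kwossek and Pr{\"o}mel~\cite[Theorem~2.8]{CKP26} showed that, for $p$-rough paths with $p \in (2,3)$, linear functionals are enough if the bracket is appended to the path together with time.

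The proof in~\cite{CKP26} verifies that the signature coordinates span a point-separating algebra of continuous functions. It starts by identifying Lyons' extension with iterated rough integrals (Proposition~C.1 there). The algebra property is obtained by induction from the rough It{\^o} formula, the associativity of rough integration and a formula for the bracket of a rough integral (Proposition~2.6). Continuity is obtained from an It{\^o}--Stratonovich conversion at every level (Proposition~2.4), the continuity of the bracket (Proposition~D.4) and the continuity of the geometric Lyons lift.

The purpose of this paper is to prove the same theorem without any of these steps. We rely on two observations. The first is that the algebra property only has to be checked to second order on small intervals, where it amounts to the definition of the bracket. A telescoping sum then gives it for all words simultaneously; see Proposition~\ref{prop: product}. The second is that continuity of the signature is not needed. The time moments of the first two levels are evidently continuous and separate points, so polynomials in them are dense, and by the algebra property these polynomials are linear in the signature. From rough path theory we quote only what is required to define the signature. The same proof works in the uniform topology, in which the signature is in fact discontinuous; see Theorem~\ref{thm: UAT} and Example~\ref{ex: discontinuous}.

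The individual ingredients have a history, and our contribution is their combination into a short proof. The product rule is the quasi-shuffle identity, see~\cite{Gai94,EFMPW15} for It{\^o} integrals and~\cite{Hof00} for the algebra. Next to~\cite{CKP26}, the closest pathwise result is Bellingeri's extension theorem for H{\"o}lder quasi-geometric rough paths~\cite[Proposition~3.9]{Bel23}, which belongs to a theory of weighted rough paths over Hopf algebras. A different line of work converts non-geometric rough paths into geometric ones over a larger space~\cite{LV06,HK15,BC19}. Neither theory is used here. We write the product rule as a version of Yor's formula $\mathcal{E}(M)\mathcal{E}(N) = \mathcal{E}(M+N+[M,N])$ for stochastic exponentials~\cite{Yor76}; for related treatments of the shuffle identity, see~\cite{CDLL16,CL16}. The telescoping sum is the usual uniqueness argument for multiplicative functionals, cf.~\cite{Lyo98,FLM08}. Time moments serve to separate points also in~\cite{CPSF25,BHS24,CKP26}. Finally, for functionals of the path alone, without a second level, Hager and Pelizzari~\cite[Theorem~1.5]{HP26} obtain universality in the uniform topology using a partially symmetrized signature.

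\medskip
\noindent \textbf{Organization of the paper:} Section~\ref{sec: signature} sets up the signature of the extended path and proves two identities for it. Section~\ref{sec: UAT} deduces the universal approximation theorem and discusses its scope.

\section{The signature of bracket-extended rough paths}\label{sec: signature}

We work in the setting of~\cite[Section~2]{CKP26}, with fixed $T > 0$ and $p \in (2,3)$. Background material can be found in~\cite{LQ02,LCL07,FV10}.

\subsection{Algebraic notation}

Let $(e_a)$ be the canonical basis of $\R^m$. Its indices are called \emph{letters}, and a \emph{word} $I = a_1 \cdots a_n$ of length $|I| = n \geq 0$ determines the tensor $e_I := e_{a_1} \otimes \dots \otimes e_{a_n}$. Concatenation of words is written $IJ$. The formal series $\mathbf{a} = \sum_I \mathbf{a}^I e_I$ form the algebra $T((\R^m))$, with product $e_I \otimes e_J = e_{IJ}$, and the finite sums form $T(\R^m)$. Each $\ell = \sum_I \ell_I e_I \in T(\R^m)$ defines the linear functional $\langle \ell, \mathbf{a} \rangle := \sum_I \ell_I \mathbf{a}^I$ on $T((\R^m))$.

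\subsection{Background on rough paths}

Set $\Delta_T := \{(s,t) : 0 \leq s \leq t \leq T\}$. For a function $A$ on $\Delta_T$ and $r \geq 1$, let
\begin{equation*}
  \|A\|_{r,[s,t]} := \sup_{\cP} \Big( \sum_{[u,v] \in \cP} |A_{u,v}|^r \Big)^{1/r}, \qquad \|A\|_r := \|A\|_{r,[0,T]},
\end{equation*}
where $\cP$ runs through the partitions of $[s,t]$. For a path $X$, this is applied to the increments $X_{s,t} := X_t - X_s$. A \emph{control} is a continuous function $c \colon \Delta_T \to [0,\infty)$ with $c(t,t) = 0$ and $c(s,u) + c(u,t) \leq c(s,t)$ for $s \leq u \leq t$. Constants hidden in the symbol $\lesssim$ never depend on time variables or partitions, but may depend on everything else, including the path.

A \emph{rough path} $\bX = (X,\X^{(2)})$ over $\R^m$ consists of continuous maps $X \colon [0,T] \to \R^m$ and $\X^{(2)} = (\X^{ab}) \colon \Delta_T \to \R^{m \times m}$ with $\|X\|_p + \|\X^{(2)}\|_{p/2} < \infty$ and
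\begin{equation}\label{eq: Chen 2}
  \X^{ab}_{s,t} = \X^{ab}_{s,u} + \X^{ab}_{u,t} + X^a_{s,u} X^b_{u,t}, \qquad s \leq u \leq t.
\end{equation}
The starting point enters neither the signature nor the distances below, so we take $X_0 = 0$. For every rough path there is a control $c$ with
\begin{equation}\label{eq: control}
  t-s \leq c(s,t), \qquad |X_{s,t}| \lesssim c(s,t)^{1/p}, \qquad |\X^{(2)}_{s,t}| \lesssim c(s,t)^{2/p},
\end{equation}
for instance $c(s,t) = (t-s) + \|X\|^p_{p,[s,t]} + \|\X^{(2)}\|^{p/2}_{p/2,[s,t]}$; see~\cite[Section~3.3]{LQ02}. The definition of the signature rests on two classical results.

\smallskip
\emph{Young's inequality} (\cite{You36}, \cite[Chapter~6]{FV10}). If $Y$ and $Z$ are continuous real paths of finite $q$- and $r$-variation with $1/q + 1/r > 1$, then $\int Y \dd Z$ exists as a limit of Riemann sums, and $|\int_s^t Y_{s,u} \dd Z_u| \lesssim \|Y\|_{q,[s,t]} \|Z\|_{r,[s,t]}$.

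\smallskip
\emph{Lyons' extension theorem} (\cite[Theorem~2.2.1]{Lyo98}, \cite[Theorem~3.7]{LCL07}). For a rough path satisfying~\eqref{eq: control}, there is a unique continuous map $\X \colon \Delta_T \to T((\R^m))$ whose levels $0,1,2$ are $1, X_{s,t}, \X^{(2)}_{s,t}$ and which satisfies
\begin{equation}\label{eq: Lyons}
  \X_{s,t} = \X_{s,u} \otimes \X_{u,t} \qquad \text{and} \qquad |\X^I_{s,t}| \lesssim c(s,t)^{|I|/p}
\end{equation}
for all $s \leq u \leq t$ and all non-empty words $I$. It does not depend on the choice of $c$. The identity in~\eqref{eq: Lyons} is called \emph{Chen's relation}.

\smallskip
Given $c$, we write $A_{s,t} \approx B_{s,t}$ if $|A_{s,t} - B_{s,t}| \lesssim c(s,t)^{3/p}$. Errors of this size disappear when summed over fine partitions $\cP$ of an interval $[0,t]$. Indeed, since $p < 3$ and $c$ is uniformly continuous,
\begin{equation}\label{eq: errors vanish}
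  \sum_{[u,v] \in \cP} c(u,v)^{3/p} \leq c(0,T) \max_{[u,v] \in \cP} c(u,v)^{3/p - 1} \longrightarrow 0
\end{equation}
as the mesh size $|\cP|$ tends to $0$.

\subsection{Definition of the signature and two identities}

Let $\bX$ be a rough path over $\R^d$ and let $c$ be as in~\eqref{eq: control}. From now on, $i$ and $j$ always range over $\{1,\dots,d\}$. The \emph{bracket} of $\bX$ is the path $[\bX]^{ij}_t := X^i_{0,t} X^j_{0,t} - \X^{ij}_{0,t} - \X^{ji}_{0,t}$. By~\eqref{eq: Chen 2}, its increments satisfy
\begin{equation}\label{eq: bracket}
  X^i_{s,t} X^j_{s,t} = \X^{ij}_{s,t} + \X^{ji}_{s,t} + [\bX]^{ij}_{s,t}.
\end{equation}
To the letters $1,\dots,d$ we add a letter $0$ and letters $[ij] = [ji]$, which makes $\hd := 1 + d + \frac{d(d+1)}{2}$ letters in total. The symbols $a$ and $b$ range over all of them. The \emph{extended path} $\hX \colon [0,T] \to \R^{\hd}$ has the components
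\begin{equation*}
  \hX^0_t := t, \qquad \hX^i_t := X^i_t, \qquad \hX^{[ij]}_t := [\bX]^{ij}_t.
\end{equation*}
As $c$ is bounded, \eqref{eq: control} and~\eqref{eq: bracket} give
\begin{equation}\label{eq: level one}
  |\hX^a_{s,t}| \lesssim c(s,t)^{1/p} \quad \text{for all } a, \qquad |\hX^a_{s,t}| \lesssim c(s,t)^{2/p} \quad \text{for } a \notin \{1,\dots,d\}.
\end{equation}
By superadditivity of $c$, the same bounds hold for $\|\hX^a\|_{p,[s,t]}$ and $\|\hX^a\|_{p/2,[s,t]}$, respectively. Since $1/p + 2/p > 1$, Young's inequality shows that
\begin{equation}\label{eq: level two}
  \hbbX^{ab}_{s,t} := \int_s^t \hX^a_{s,u} \dd \hX^b_u \approx 0 \qquad \text{if $a$ and $b$ are not both in } \{1,\dots,d\}.
\end{equation}
With the remaining entries $\hbbX^{ij} := \X^{ij}$, we obtain a rough path $\hbX = (\hX,\hbbX^{(2)})$ over $\R^{\hd}$, which again satisfies~\eqref{eq: control}.

\begin{definition}
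  The set of all rough paths $\hbX$ that arise in this way is denoted by $\hC$. The \emph{signature} of $\hbX \in \hC$ is its Lyons extension $\hbbX \colon \Delta_T \to T((\R^{\hd}))$.
\end{definition}

By~\eqref{eq: level two} for $|I| = 2$ and by~\eqref{eq: Lyons} for $|I| \geq 3$, we have
\begin{equation}\label{eq: small}
  \hbbX^I_{s,t} \approx 0 \qquad \text{for every word $I$ with $|I| \geq 2$ that is not of the form $ij$.}
\end{equation}

The first identity says that time moments are coordinates of the signature. Here $0^k$ is the word consisting of $k$ zeros.

\begin{lemma}\label{lemma: moments}
  For every $\hbX \in \hC$, every word $I$ and every $k \in \N_0$,
  \begin{equation*}
    \hbbX^{I0^{k+1}}_{0,T} = \int_0^T \frac{(T-t)^k}{k!} \, \hbbX^I_{0,t} \dd t.
  \end{equation*}
\end{lemma}

\begin{proof}
  Chen's relation gives $\hbbX^{I0}_{0,v} = \sum_{HJ = I0} \hbbX^H_{0,u} \hbbX^J_{u,v}$. Every $J$ of length at least two in this sum ends with the letter $0$, so~\eqref{eq: small} yields
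  \begin{equation*}
    \hbbX^{I0}_{0,v} - \hbbX^{I0}_{0,u} \approx \hbbX^I_{0,u} \, (v-u).
  \end{equation*}
  Summing over partitions of $[0,t]$ and using~\eqref{eq: errors vanish}, we get $\hbbX^{I0}_{0,t} = \int_0^t \hbbX^I_{0,u} \dd u$. The claim is now Cauchy's formula for repeated integration.
\end{proof}

The second identity linearizes products.

\begin{proposition}\label{prop: product}
  For any two words $I$ and $J$, there is an $\ell^{I,J} \in T(\R^{\hd})$ such that
  \begin{equation*}
    \hbbX^I_{0,t} \, \hbbX^J_{0,t} = \langle \ell^{I,J}, \hbbX_{0,t} \rangle \qquad \text{for all } \hbX \in \hC \text{ and } t \in [0,T].
  \end{equation*}
\end{proposition}

\begin{proof}
  Let $N := |I| + |J|$. We compute with real polynomials in non-commuting variables $x_a$, $y_a$, subject only to the rules that $x_a y_b = y_b x_a$ and that monomials of degree greater than $N$ vanish. For a word $H = a_1 \cdots a_n$, write $x_H := x_{a_1} \cdots x_{a_n}$, and likewise for other families. The monomials $x_H y_{H'}$ with $|H| + |H'| \leq N$ are a basis of this algebra, and the sum of the absolute values of the coefficients is a submultiplicative norm.

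  For any family $w = (w_a)$ of polynomials without constant term, define
  \begin{equation*}
    S_{s,t}(w) := \sum_{|H| \leq N} \hbbX^H_{s,t} \, w_H.
  \end{equation*}
  Since $w_H = 0$ for $|H| > N$, Chen's relation gives $S_{s,t}(w) = S_{s,u}(w) S_{u,t}(w)$. Moreover, omitting the subscripts $s,t$, we have by~\eqref{eq: small} that
  \begin{equation}\label{eq: expansion}
    S(w) \approx 1 + \sum_a \hX^a w_a + \sum_{i,j} \X^{ij} w_i w_j.
  \end{equation}
  We shall prove that
  \begin{equation}\label{eq: Yor}
    S_{0,t}(x) S_{0,t}(y) = S_{0,t}(z), \qquad \text{where} \quad z_a := x_a + y_a + \sum_{(i,j) \,:\, [ij] = a} x_i y_j.
  \end{equation}
  The last sum runs over ordered pairs and is empty for $a \in \{0,\dots,d\}$. The proposition follows by comparing the coefficients of $x_I y_J$ in~\eqref{eq: Yor}: we take $\ell^{I,J}_H$ to be the coefficient of $x_I y_J$ in $z_H$, which depends neither on $\hbX$ nor on $t$.

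  Multiply the expansions~\eqref{eq: expansion} for $x$ and for $y$. By~\eqref{eq: control} and~\eqref{eq: level one}, every product of two non-constant terms is $\approx 0$, except for the products $X^i X^j x_i y_j$. We rewrite these using~\eqref{eq: bracket} and $x_j y_i = y_i x_j$, and find
  \begin{align*}
    S(x) S(y) &\approx 1 + \sum_a \hX^a (x_a + y_a) + \sum_{i,j} \X^{ij} (x_i x_j + y_i y_j) + \sum_{i,j} X^i X^j x_i y_j \\
    &= 1 + \sum_a \hX^a (x_a + y_a) + \sum_{i,j} [\bX]^{ij} x_i y_j + \sum_{i,j} \X^{ij} (x_i + y_i)(x_j + y_j) \\
    &= 1 + \sum_a \hX^a z_a + \sum_{i,j} \X^{ij} z_i z_j \;\approx\; S(z).
  \end{align*}
  The functions $U := S(x) S(y)$ and $V := S(z)$ are bounded on $\Delta_T$ and equal to $1$ on the diagonal. Both satisfy Chen's relation, the former because each $x_a$ commutes with each $y_b$. Hence, for every partition $\cP$ of $[0,t]$,
  \begin{equation*}
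    U_{0,t} - V_{0,t} = \sum_{[u,v] \in \cP} \big( U_{0,v} V_{v,t} - U_{0,u} V_{u,t} \big) = \sum_{[u,v] \in \cP} U_{0,u} \, (U_{u,v} - V_{u,v}) \, V_{v,t}.
  \end{equation*}
  Since $U \approx V$, the right-hand side tends to $0$ as $|\cP| \to 0$, by~\eqref{eq: errors vanish}. This proves~\eqref{eq: Yor}.
\end{proof}

\begin{remark}
  Sorting the words $H$ by their last letter gives
  \begin{equation*}
    \ell^{Ia,Jb} = \ell^{I,Jb} \otimes e_a + \ell^{Ia,J} \otimes e_b + \ell^{I,J} \otimes e_{[ab]}, \qquad \ell^{I,\emptyset} = \ell^{\emptyset,I} = e_I,
  \end{equation*}
  where $e_{[ab]} := 0$ unless $a,b \in \{1,\dots,d\}$. Thus $\ell^{I,J}$ is the quasi-shuffle product of~\cite{Hof00}, the substitution $e_a \mapsto z_a$ is its dual coproduct, and we have recovered~\cite[Proposition~2.6]{CKP26}. This description of $\ell^{I,J}$ is not needed below.
\end{remark}

\section{Universal approximation with signatures}\label{sec: UAT}

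\subsection{The universal approximation theorem}

On $\hC$ we consider the rough path distance used in~\cite{CKP26} and the uniform distance,
\begin{align*}
  d_p(\hbX,\hbY) &:= \|\hX - \widehat{Y}\|_p + \|\hbbX^{(2)} - \hbbY^{(2)}\|_{p/2}, \\
  d_\infty(\hbX,\hbY) &:= \sup_{t \in [0,T]} \big( |X_{0,t} - Y_{0,t}| + |\X^{(2)}_{0,t} - \mathbb{Y}^{(2)}_{0,t}| \big).
\end{align*}
The partition $\{0,t,T\}$ shows that $d_\infty \leq d_p$. Both are metrics: by~\eqref{eq: Chen 2}, the path $t \mapsto (X_{0,t},\X^{(2)}_{0,t})$ determines $\bX$, and hence $\hbX$.

\begin{theorem}\label{thm: UAT}
  Let $p \in (2,3)$, and equip $\hC$ with either $d_p$ or $d_\infty$. Suppose that $K \subset \hC$ is compact, that $f \colon K \to \R$ is continuous, and that $\epsilon > 0$. Then there is an $\ell \in T(\R^{\hd})$ with
  \begin{equation*}
    \sup_{\hbX \in K} |f(\hbX) - \langle \ell, \hbbX_{0,T} \rangle| < \epsilon.
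  \end{equation*}
\end{theorem}

\begin{proof}
  For $k \in \N_0$ and words $I$ of the form $i$ or $ij$, consider the moments
  \begin{equation*}
    m_{I,k}(\hbX) := \int_0^T \frac{(T-t)^k}{k!} \, \hbbX^I_{0,t} \dd t.
  \end{equation*}
  Here $\hbbX^I_{0,t}$ is $X^i_{0,t}$ or $\X^{ij}_{0,t}$, so each moment is Lipschitz continuous with respect to $d_\infty$, and therefore also with respect to $d_p$. If all moments of $\hbX$ and $\hbY$ agree, then, for each such $I$, the continuous function $t \mapsto \hbbX^I_{0,t} - \hbbY^I_{0,t}$ is orthogonal in $L^2([0,T])$ to all polynomials and thus vanishes. This means that $d_\infty(\hbX,\hbY) = 0$, so the moments separate points.

  By the Stone--Weierstrass theorem, there is a polynomial $g$ in finitely many moments with $\sup_K |f - g| < \epsilon$. The vector space of functions $\hbX \mapsto \langle \ell, \hbbX_{0,T} \rangle$, $\ell \in T(\R^{\hd})$, contains the constant $\hbbX^\emptyset_{0,T} = 1$, contains the moments by Lemma~\ref{lemma: moments}, and is closed under multiplication by Proposition~\ref{prop: product}. Hence it contains $g$.
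\end{proof}

\begin{remark}
  For the metric $d_p$, Theorem~\ref{thm: UAT} contains~\cite[Theorem~2.8]{CKP26}, where the supremum is taken over the subset $K_L := \{\hbX \in K : \|\hX\|_p + \|\hbbX^{(2)}\|_{p/2} + \|[\hbX]\|_{p/2} \leq L\}$ of $K$, for a given $L > 0$.
\end{remark}

\subsection{Discussion on weakly geometric rough paths and the uniform topology}

A weakly geometric rough path has zero bracket. For such paths, the letters $[ij]$ can be dropped throughout, so that $z_a = x_a + y_a$ in~\eqref{eq: Yor}. The argument then proves the classical theorem for time-extended weakly geometric $p$-rough paths, $p \in (2,3)$, which we have not used as an input.

For the metric $d_\infty$, Theorem~\ref{thm: UAT} requires no common bound on the $p$-variation of the elements of $K$. In this generality the Stone--Weierstrass theorem cannot be applied to the span of all signature coordinates, because these need not be continuous on $K$.

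\begin{example}\label{ex: discontinuous}
  Let $d = 2$ and $T = 1$, and lift the smooth paths
  \begin{equation*}
    X^n_t := n^{-1/3} \gamma_{nt}, \qquad \gamma_t := (\sin 2\pi t, \sin 4\pi t), \qquad n \in \N,
  \end{equation*}
  by Riemann--Stieltjes integration. Since $\int_0^1 \gamma^i \dd \gamma^j = 0$ for all $i,j$, the functions $t \mapsto \int_0^t \gamma^i \dd \gamma^j$ are periodic, and so the second level of the lift is uniformly of order $n^{-2/3}$. Thus $\hbX^n$ converges in $d_\infty$ to the extension of the zero rough path, and the sequence together with its limit is $d_\infty$-compact. The signature coordinate of the word $112$ vanishes at the limit, whereas for every $\hbX^n$ it equals
  \begin{equation*}
    \frac{1}{2} \int_0^1 \sin^2(2\pi n t) \, 4\pi \cos(4\pi n t) \dd t = -\frac{\pi}{2}.
  \end{equation*}
\end{example}

\end{document}
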